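# Sharp step size bounds and last-iterate rates for a Mann type method for split feasibility and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Mann type extragradient-like algorithm of Ceng, Ansari and Yao, which seeks a solution of a split feasibility problem that is also a fixed point of a nonexpansive mapping in a Hilbert space. It has relaxation parameters $\alpha_n,\beta_n$ and step sizes $\lambda_n$. First, we replace the step size bound $2/\|A\|^2$ by $\min\{2+2\beta_n,1+1/\beta_n\}/\|A\|^2$, which is optimal and can be as large as $3/\|A\|^2$. For steps uniformly below this bound, and under a regularity condition that cannot be omitted, weak convergence to a solution holds for all consistent problems if and only if $\sum\alpha_n(1-\alpha_n)=\sum(1-\alpha_n)\lambda_n=\infty$. Constant parameters are classified completely. Second, in the original parameter range, the worst-case residual of the last iterate has order $n^{-1/4}$ when $\beta_n,\lambda_n$ are constant. When they may oscillate by $\delta$, the worst-case decay is only polylogarithmic, with exponent $\log_2(1/\delta)+O(1)$ as $\delta\to0$. Finally, we extend the convergence criterion to the relaxed CQ version when $\liminf\alpha_n>0$.

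**Keywords** Split feasibility problems · Fixed point problems · Mann type iterative methods · Long steps · Rates of convergence · Relaxed CQ method

**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 90C25

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, and a nonzero bounded linear operator $A:\mathcal H_1\to\mathcal H_2$. The split feasibility problem (SFP) of Censor and Elfving [9] asks for a point of $\Gamma=C\cap A^{-1}Q$. Given also a nonexpansive mapping $S:C\to C$, we look for a point of
$$\Omega=\operatorname{Fix}(S)\cap\Gamma,$$
which is always assumed nonempty. Building on Byrne's CQ algorithm [5] and on work of Xu [20], Ceng, Ansari and Yao [8] proposed the iteration
$$\begin{cases}y_n=(1-\beta_n)x_n+\beta_nP_C(I-\lambda_nA^*(I-P_Q)A)x_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP_C(I-\lambda_nA^*(I-P_Q)A)y_n,\end{cases}\tag{1.1}$$
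where $x_0\in\mathcal H_1$ and $\alpha_n,\beta_n\in[0,1]$. Their Theorem 3.2 gives weak convergence to a point of $\Omega$ when
$$\begin{gathered}0<\liminf\alpha_n\le\limsup\alpha_n<1,\qquad\liminf\beta_n>0,\\ 0<\liminf\lambda_n\le\limsup\lambda_n<2/\|A\|^2.\end{gathered}\tag{1.2}$$

Later work has treated wider classes of operators, self-adaptive steps, inertia, and linear convergence under regularity assumptions on the problem; see [3, 7, 14]. Prescribed steps beyond the classical bound are known in related settings. Forward-backward splitting admits a doubled step range if the step is under-relaxed [12], and long-step schedules accelerate projected gradient descent [4]. Closest to our setting, Cegielski [6] treats products of a $\lambda$-relaxed and a $\mu$-relaxed cutter when $\lambda\mu<4$. These results do not give longer steps in (1.1), where an unrelaxed step is followed by an arbitrary nonexpansive mapping. For instance, such a mapping corresponds to $\mu=2$, so that $\lambda\mu<4$ becomes $\lambda<2$.

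Our aim is to determine how far (1.2) can be weakened and how fast (1.1) converges. Section 2 collects elementary facts. In Sect. 3 we show that the sharp bound for $\lambda_n\|A\|^2$ is $\Lambda(\beta_n)$, where
$$\Lambda(\beta)=\begin{cases}2+2\beta,&0\le\beta\le\frac12,\\ 1+1/\beta,&\frac12\le\beta\le1.\end{cases}$$
For steps uniformly below this bound, and under a regularity condition implied by (1.2), the remaining requirements reduce to two divergent series, which are necessary and sufficient. One of them is the classical condition for Mann's iteration [17]. In Sect. 4 we prove upper and lower bounds for the last-iterate residual in the range (1.2). Section 5 extends Theorem 5.1 of [8] on the relaxed CQ algorithm. The viscosity algorithm of [8] is not considered here.

## 2 Preliminaries

Replacing $(A,Q,\lambda_n)$ by $(A/\|A\|,Q/\|A\|,\lambda_n\|A\|^2)$ does not change (1.1). **We therefore assume from now on that $\|A\|=1$.** We extend $S$ to $\mathcal H_1$ as $SP_C$, which preserves nonexpansiveness and $\operatorname{Fix}(S)$. Weak convergence is denoted by $\rightharpoonup$. The following facts can be found in [2, Chaps. 2–5].

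**Proposition 2.1** *Let $Z$ be a nonempty closed convex subset of a Hilbert space, let $T$ be a nonexpansive self-mapping of the space, and let $\alpha\in[0,1]$.*

(i) *$\langle x-P_Zx,P_Zx-v\rangle\ge0$ for all $v\in Z$, and $P_Z$ and $I-P_Z$ are nonexpansive.*

(ii) *$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2$.*

(iii) *If $w^+=\alpha w+(1-\alpha)Tw$, then $\|w^+-Tw^+\|\le\|w-Tw\|$.*

(iv) *If $x_n\rightharpoonup w$ and $x_n-Tx_n\to0$, then $Tw=w$.*

(v) *If $\|x_n-p\|$ is nonincreasing for every $p\in Z$ and all weak cluster points of $\{x_n\}$ lie in $Z$, then $\{P_Zx_n\}$ converges strongly and $\{x_n\}$ converges weakly to its limit.*

For $\beta\in[0,1]$ and $\lambda\ge0$ put
$$\rho(x)=(I-P_Q)Ax,\quad V_\lambda=P_C(I-\lambda A^*\rho),\quad W_{\beta,\lambda}=(1-\beta)I+\beta V_\lambda,\quad U_{\beta,\lambda}=V_\lambda W_{\beta,\lambda}.$$
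Then (1.1) reads $x_{n+1}=\alpha_nx_n+(1-\alpha_n)Sz_n$ with $z_n=U_{\beta_n,\lambda_n}x_n$. The mapping $\rho$ is nonexpansive, and $\|\rho(x)\|=\operatorname{dist}(Ax,Q)$ is weakly lower semicontinuous. Proposition 2.1(i) gives
$$\langle\rho(x),Ax-Aw\rangle\ge\langle\rho(x),\rho(x)-\rho(w)\rangle.\tag{2.1}$$
Using (2.1) for both $(x,w)$ and $(w,x)$, we obtain for $\lambda,m\ge0$
$$\|V_\lambda x-V_mw\|^2\le\|x-w\|^2-2\langle\lambda\rho(x)-m\rho(w),\rho(x)-\rho(w)\rangle+\|\lambda\rho(x)-m\rho(w)\|^2.\tag{2.2}$$
In particular, $V_\lambda$ and $U_{\beta,\lambda}$ are nonexpansive for $\lambda\le2$.

**Lemma 2.1** *Let $0\le\lambda\le3$, $y=W_{\beta,\lambda}x$ and $\eta=\operatorname{dist}(x,C)+\lambda\|\rho(x)\|$. Then*
$$\|x-y\|\le\eta,\qquad\|\rho(y)\|\le4\|\rho(x)\|+\operatorname{dist}(x,C),\qquad\|x-U_{\beta,\lambda}x\|\le5\eta.$$

*Proof* Comparison with $P_Cx$ gives $\|x-V_\lambda x\|\le\eta$, and the first two estimates follow. Since $\operatorname{dist}(y,C)\le\operatorname{dist}(x,C)$, the same comparison gives $\|y-V_\lambda y\|\le\eta+\lambda\|x-y\|\le4\eta$. □

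## 3 Mann type extragradient-like algorithm

Parameters $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n\ge0$ are called *admissible* if, for every problem with $\Omega\ne\emptyset$ and every $x_0\in\mathcal H_1$, the sequence $\{x_n\}$ converges weakly to a point of $\Omega$.

A single CQ step with $\lambda>2$ can increase the distance to a solution, so the two steps must be estimated together. We combine projection inequalities into a sum of squares, as is customary in performance estimation [10].

**Proposition 3.1** *Let $\beta\in[0,1]$ and $0\le\lambda\le\Lambda:=\Lambda(\beta)$. For all $x\in\mathcal H_1$ and $p\in\Gamma$, the point $z=U_{\beta,\lambda}x$ satisfies*
$$\|z-p\|^2\le\|x-p\|^2-\frac{\Lambda-\lambda}{10}\left(\lambda\|\rho(x)\|^2+\|x-z\|^2\right).$$

*Proof* Put
$$u=V_\lambda x,\quad d=x-u,\quad y=x-\beta d,\quad d'=y-z,\quad e=z-u=(1-\beta)d-d',$$
and let $g=\rho(x)$, $g'=\rho(y)$ and $\Delta=\|x-p\|^2-\|z-p\|^2$. By Proposition 2.1(i) and (2.1),
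$$\langle d-\lambda A^*g,u-p\rangle\ge0,\qquad\langle g,A(x-p)-g\rangle\ge0.\tag{3.1}$$
Hence $\|x-p\|^2-\|u-p\|^2\ge\|d\|^2+2\lambda\langle g,g-Ad\rangle$. The same estimate at $y$ and Proposition 2.1(ii) yield
$$\Delta\ge\beta(2-\beta)\|d\|^2+\|d'\|^2+2\beta\lambda\langle g,g-Ad\rangle+2\lambda\langle g',g'-Ad'\rangle.\tag{3.2}$$
Let $\sigma=g'-g+\beta Ad$. From (2.1) and $z\in C$ we get
$$\langle g',\sigma\rangle\le0,\qquad-\langle g,\sigma\rangle\le0,\qquad\langle d-\lambda A^*g,e\rangle\le0.\tag{3.3}$$
Adding nonnegative multiples of these three quantities to the right side of (3.2) will give
$$\Delta\ge N(d,d')+\lambda P(g,g')-\lambda L(g,g';Ad,Ad'),\tag{3.4}$$
where $N,P$ are quadratic forms, $L$ is bilinear, and none of them depends on $\lambda$. In the two cases below, the formulas for $N,P,L$ and the identities are written for arbitrary vectors $g,g',d,d'$ of one Hilbert space, with $e=(1-\beta)d-d'$.

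CASE 1: $\beta\ge\frac12$. Put $c=(1-\beta)/\beta\le1$ and use the multipliers $(2\lambda c,0,0)$. Then
$$\begin{aligned}N&=\beta(2-\beta)\|d\|^2+\|d'\|^2,\\ P&=2\beta\|g\|^2-2c\langle g,g'\rangle+\tfrac2\beta\|g'\|^2,\\ L&=2\beta\langle g,d\rangle-2(1-\beta)\langle g',d\rangle+2\langle g',d'\rangle.\end{aligned}$$
Expansion shows that
$$N+\Lambda(P-L)=\|d'-\Lambda g'\|^2+\Lambda c\|g'-g+\beta d\|^2+(2\beta-1)\|d-\Lambda g\|^2.$$

CASE 2: $\beta<\frac12$. Use the multipliers $(2\lambda,\,2\lambda(1-2\beta),\,1-2\beta)$. Then
$$\begin{aligned}N&=\|d\|^2-\langle d,e\rangle+\|e\|^2,\\ P&=2(1-\beta)\|g-g'\|^2+2(1+\beta)\|g'\|^2,\\ L&=\langle g-g',\ell_1\rangle+\langle g',\ell_2\rangle,\end{aligned}$$
where $\ell_1=4\beta(1-\beta)d+(1-2\beta)e$ and $\ell_2=2(1-2\beta^2)d-(1+2\beta)e$. Here
$$N+\Lambda(P-L)=2\Lambda(1-\beta)\Big\|g-g'-\frac{\ell_1}{4(1-\beta)}\Big\|^2+\Big\|\Lambda g'-\frac{\ell_2}2\Big\|^2+\frac{1-2\beta}{2(1-\beta)}\|e\|^2.\tag{3.5}$$

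In both cases $N+\Lambda(P-L)\ge0$. Also, $N$ is a sum of squares, so $N(d,d')\ge N(Ad,Ad')$. Evaluate the former inequality at $(\lambda g/\Lambda,\lambda g'/\Lambda,Ad,Ad')$ and at $(g,g',Ad,Ad')$. With (3.4), this gives respectively
$$\Delta\ge\lambda(1-\lambda/\Lambda)P(g,g'),\qquad\Delta\ge(1-\lambda/\Lambda)N(d,d').$$
Minimizing over $g'$ shows that $P\ge\frac34\|g\|^2$. Moreover, $N\ge\frac12\|\beta d+d'\|^2=\frac12\|x-z\|^2$ and $\Lambda\le3$. Thus $4\Delta\ge(\Lambda-\lambda)\lambda\|g\|^2$ and $6\Delta\ge(\Lambda-\lambda)\|x-z\|^2$. Adding these completes the proof. □

**Theorem 3.1** *Let $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n\ge0$ satisfy the following conditions:*

(i) *$\limsup_{n\to\infty}(\lambda_n-\Lambda(\beta_n))<0$;*

(ii) *there are $K\ge1$ and $m_n\ge0$ with $\sum|m_{n+1}-m_n|<\infty$ such that, for all large $n$,*
$$K^{-1}(\alpha_n+m_n)\le\alpha_n+\lambda_n\le K(\alpha_n+m_n).$$

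*Then the parameters are admissible if and only if*
$$\sum_{n=0}^\infty\alpha_n(1-\alpha_n)=\infty\quad\text{and}\quad\sum_{n=0}^\infty(1-\alpha_n)\lambda_n=\infty.\tag{3.6}$$
*In that case the weak limit of $\{x_n\}$ is the strong limit of $\{P_\Omega x_n\}$. If in addition $\limsup\alpha_n<1$, then $\|x_n-y_n\|\to0$.*

Given (i), condition (ii) holds in each of the following cases:

- $\liminf(\alpha_n+\lambda_n)>0$, with $m_n=1$;
- $\lambda_n=O(\alpha_n)$, with $m_n=0$;
- $\{\lambda_n\}$ is monotone or of bounded variation, with $m_n=\lambda_n$.

In particular, Theorem 3.1 contains [8, Theorem 3.2].

*Proof* Write $t_n=1-\alpha_n$, $a_n=\alpha_nt_n$ and $b_n=\lambda_nt_n$.

Necessity uses only the boundedness of $\{\lambda_n\}$. First take $C=Q=\mathbb R^2$ and $A=I$, and let $S$ be the rotation by $\pi/2$. Then $\Omega=\{0\}$ and $\|x_{n+1}\|^2=(1-2a_n)\|x_n\|^2$, which forces $\sum a_n=\infty$. Next take $C=\mathbb R^2$, $Q=\{0\}$, $S=I$, $x_0=(0,1)$ and $A=\operatorname{diag}(1,a)$, where $0<a\le1$ and $a^2\sup\lambda_n\le\frac12$. The $n$th step multiplies $x_n$ by a number at least $\max\{\frac14,1-2b_n\}$, which forces $\sum b_n=\infty$.

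Now assume (3.6). After discarding finitely many terms and rescaling $m_n$, we may assume that $\lambda_n\le\Lambda(\beta_n)-\varepsilon$ for some $\varepsilon>0$, that $m_n\le1$, and that (ii) holds for all $n$. Put
$$r_n=\|x_n-Sx_n\|,\qquad\rho_n=\|\rho(x_n)\|,\qquad c_n=\operatorname{dist}(x_n,C).$$

STEP 1. *Basic estimates.*

For $p\in\Omega$, Propositions 2.1(ii) and 3.1 give
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac{\varepsilon}{10}\big(b_n\rho_n^2+t_n\|x_n-z_n\|^2\big)-a_n\|x_n-Sz_n\|^2.\tag{3.7}$$
Also $r_n\le\|x_n-Sz_n\|+\|x_n-z_n\|$ and $c_{n+1}\le\alpha_nc_n$. Consequently,
$$\sum(a_nr_n^2+b_n\rho_n^2+t_nc_n)<\infty,\qquad c_n\to0,\qquad b_n\rho_n\to0.\tag{3.8}$$
By Lemma 2.1, $x_{n+1}$ is within $5(b_n\rho_n+t_nc_n)$ of $\alpha_nx_n+t_nSx_n$. Using Proposition 2.1(iii), we obtain
$$r_{n+1}\le r_n+10(b_n\rho_n+t_nc_n),\tag{3.9}$$
$$\|x_{n+1}-w\|\le\|x_n-w\|+5(b_n\rho_n+t_nc_n),\qquad w\in\operatorname{Fix}(S).\tag{3.10}$$

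STEP 2. *Along any sequence of pairs $i<j$ with $i\to\infty$, $\rho_i+\rho_j\to0$ and $\sum_{n=i}^{j-1}a_n\to0$, we have $\limsup(r_j-r_i)\le0$.*

We compare with a more regular iteration, as in the theory of almost-orbits [15]. Let $w_i=P_Cx_i$ and $w_{n+1}=\alpha_nw_n+t_nSV_{m_n}w_n$ for $n\ge i$. Then $w_n\in C$ and $\|w_n-p\|\le\|x_0-p\|$. Below, $M$ denotes constants independent of $i,j,n$.

For $\lambda\le3$ and $m\le1$, inequality (2.2) implies
$$\|V_\lambda x-V_mw\|^2\le\|x-w\|^2+\lambda\|\rho(x)\|^2+2(\lambda+m)\|\rho(x)\|\|\rho(w)\|-m\|\rho(w)\|^2.$$
Apply this to $(x_n,w_n)$ with $m=0$, noting that $V_0w_n=w_n$, and then to $(y_n,w_n)$ with $m=m_n$. With $s_n=4\rho_n+c_n$, Lemma 2.1 gives
$$\begin{aligned}\|z_n-V_{m_n}w_n\|^2-\|x_n-w_n\|^2&\le2\lambda_ns_n^2+(4\lambda_n+2m_n)s_n\|\rho(w_n)\|-m_n\|\rho(w_n)\|^2\\&\le M\big(\alpha_n+(\lambda_n+m_n)s_n^2\big)\\&\le M(\alpha_n+\lambda_n\rho_n^2+c_n).\end{aligned}$$
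The second line uses $\lambda_n\le K(\alpha_n+m_n)$ and Young's inequality. The third uses $m_n\le K(\alpha_n+\lambda_n)$. By convexity,
$$\|x_j-w_j\|^2\le c_i^2+M\sum_{n=i}^{j-1}(a_n+b_n\rho_n^2+t_nc_n)\to0.$$
Put $\eta_n=\|w_n-SV_{m_n}w_n\|$. Proposition 2.1(iii) gives $\eta_{n+1}\le\eta_n+M|m_{n+1}-m_n|$, so $\limsup(\eta_j-\eta_i)\le0$. Since $|\eta_n-r_n|\le\rho_n+3\|x_n-w_n\|$, the claim follows.

STEP 3. $r_n\to0$.

By (3.6) and (3.8), $\liminf r_n=0$. Suppose that $\limsup r_n>4\eta>0$. There are arbitrarily late pairs $k<l$ such that $r_k<\eta$, $r_l>4\eta$, and $r_n\ge\eta$ for $k<n\le l$. Let $k'$ be the first index after $k$ with $r_{k'}>2\eta$, and let $l'$ be the last index before $l$ with $r_{l'}<3\eta$.

For large $k$, (3.8) and (3.9) show that the sums of $b_n\rho_n$ over $k<n<k'$ and over $l'<n<l$ are both at least $\eta/20$. The corresponding sums of $b_n\rho_n^2$ tend to zero. Hence we can choose $i\in(k,k')$ and $j\in(l',l)$ with $\rho_i+\rho_j\to0$. They satisfy $i<j$, $r_i\le2\eta$, $r_j\ge3\eta$ and
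$$\sum_{n=i}^{j-1}a_n\le\eta^{-2}\sum_{n\ge i}a_nr_n^2\to0.$$
This contradicts Step 2.

STEP 4. *Every weak cluster point of $\{x_n\}$ belongs to $\Omega$.*

We use an argument of Opial type. Let $x_{n_k}\rightharpoonup w$. By Step 3, $w\in\operatorname{Fix}(S)$. Choose positive numbers $e_k\to0$ with $e_k^2\ge\sum_{n\ge n_k}b_n\rho_n^2$. Since $\sum b_n=\infty$, there is a first index $l_k\ge n_k$ with $\rho_{l_k}\le e_k$. Then $\sum_{n_k\le n<l_k}b_n\rho_n\le e_k$, and (3.10) gives
$$\|x_{l_k}-w\|\le\|x_{n_k}-w\|+o(1).$$
Pass to a subsequence with $x_{l_k}\rightharpoonup p$. Since $r_{l_k},\rho_{l_k}\to0$, we have $p\in\Omega$, so $\ell=\lim\|x_n-p\|^2$ exists. Squaring the last inequality and taking limits yields $\ell+\|p-w\|^2\le\ell-\|p-w\|^2$. Thus $w=p\in\Omega$.

Proposition 2.1(v) now gives the asserted convergence. If $\limsup\alpha_n<1$, then $\|x_n-y_n\|\le c_n+\lambda_n\rho_n\to0$ by (3.8). □

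The next theorem shows that $\Lambda(\beta)$ cannot be increased for any $\beta$. It also settles the boundary.

**Theorem 3.2** *Constant parameters $\alpha,\beta\in[0,1]$ and $\lambda\ge0$ are admissible if and only if $0<\alpha<1$ and either*
$$0<\lambda<\Lambda(\beta),\qquad\text{or}\qquad\lambda=\Lambda(\beta)\ \text{ with }\ 0<\beta<\tfrac12.$$

*Proof* By Theorem 3.1 and the necessity part of its proof, only the case $0<\alpha<1$, $\lambda\ge\Lambda:=\Lambda(\beta)$ remains.

CASE 1: $\beta\ge\frac12$, or $(\beta,\lambda)=(0,2)$. Take $C=\mathbb R$, $Q=\{0\}$ and $A=I$. Then $U_{\beta,\lambda}=\kappa I$, where $\kappa=(1-\lambda)(1-\beta\lambda)$ and $|\kappa|\ge1$. With $S=\kappa^{-1}I$ every orbit is constant, although $\Omega=\{0\}$.

CASE 2: $\beta<\frac12$ and $\lambda>\Lambda$. The number $\xi=\Lambda/(1+2\beta)$ satisfies
$$\xi<\lambda,\qquad(1-\beta)\xi<\lambda(1-\beta\xi).\tag{3.11}$$
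In $\mathbb R^2$ take $A=I$, $C=\mathbb R\times[0,\infty)$ and $Q=\nu^\perp$, where $\nu=(-\sin\varphi,\cos\varphi)$. Let $x=(X,\xi)$ with $X=(\xi\cos\varphi-1)/\sin\varphi$, so that $\rho(x)=\nu$. For small $\varphi>0$, (3.11) shows that both projections onto $C$ land on the horizontal axis. Therefore
$$y=W_{\beta,\lambda}x=(X+\beta\lambda\sin\varphi,\,(1-\beta)\xi),\qquad z=V_\lambda y=\big(X+\lambda(\beta+\langle y,\nu\rangle)\sin\varphi,\,0\big).$$
As $\varphi\downarrow0$ we have $\langle y,\nu\rangle\to1-\beta\xi$, and so
$$\|z\|^2-\|x\|^2\to2\lambda(\xi-1)(1+\beta-\beta\xi)-\xi^2=\frac{\Lambda(\lambda-\Lambda)}{(1+2\beta)^2}>0.$$
Fix $\varphi$ with $\|z\|>\|x\|$ and put $Sv=\max\{\langle v,z\rangle,0\}\,x/\|z\|^2$. This is a nonexpansive self-mapping of $C$ with $S0=0$ and $Sz=x$. Hence $0\in\Omega$, while the iteration is stationary at $x\notin\Gamma$.

CASE 3: $0<\beta<\frac12$ and $\lambda=\Lambda$. Fix $p\in\Omega$ and use the notation of Proposition 3.1 at $x=x_n$. Since $\Delta\ge0$ and
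$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\alpha)\Delta-\alpha(1-\alpha)\|x_n-Sz_n\|^2,$$
all the vectors involved are bounded, $\Delta\to0$, and $x_n-Sz_n\to0$.

Every nonnegative quantity discarded in proving $\Delta\ge0$ must therefore tend to zero. This applies to the left sides in (3.1), to $N(d,d')-N(Ad,Ad')$, and to the squares in (3.5) evaluated at $(g,g',Ad,Ad')$. The squares give
$$Ae\to0,\qquad g-\theta Ad\to0,\qquad\text{where }\theta=\frac{1+2\beta}{2+2\beta}.$$
Since $N=\frac34\|d\|^2+\|e-d/2\|^2=\frac34\|e\|^2+\|d-e/2\|^2$, we also get $e\to0$ and
$$\|d-A^*Ad\|^2\le\|d\|^2-\|Ad\|^2\to0.$$
Thus $d-\lambda A^*g=-2\beta d+o(1)$, and the two expressions in (3.1) give
$$\langle d,x-p\rangle-\|d\|^2\to0,\qquad\langle d,x-p\rangle-\theta\|d\|^2\to0.$$
As $\theta<1$, it follows that $d\to0$, $g\to0$ and $x_n-z_n=d-e\to0$. Parts (iv) and (v) of Proposition 2.1 give weak convergence to a point of $\Omega$. □

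**Example 3.1** Condition (ii) cannot be deleted from Theorem 3.1. The construction uses a Naimark dilation and the quantum Zeno limit [16]. Complex Hilbert spaces are regarded as real ones.

Let $f_0,f_1,\dots$ be an orthonormal basis of complex $\ell^2$. Write $v\otimes v=\langle\cdot,v\rangle v$ and put
$$F=\sum_{j\ge1}4^{-j}(f_0-f_j)\otimes(f_0-f_j)\le\tfrac23I.$$
Enumerate the vectors $2^{-j}(f_0-f_j)$, $j\ge1$, and $(I-F)^{1/2}f_j$, $j\ge0$, as $\{\phi_k\}$. Then $Jv=(\langle v,\phi_k\rangle)_k$ defines an isometry into $\ell^2$. Take $C=\ell^2$, $A=I$, $Q=J\ell^2$ and $S=\operatorname{diag}(e^{2\pi i\omega_k})$, where $\omega_k\to0$ and $1,\omega_1,\omega_2,\dots$ are rationally independent. Thus $\Omega=\{0\}$. With $\beta_n=1$, the choices $(\alpha_n,\lambda_n)=(0,0),(0,1),(\frac12,0)$ apply the operators $S$, $SP_Q$ and $(I+S)/2$, respectively.

The strong closure of the semigroup generated by $S$ and $SP_Q$ is a semigroup of contractions. By Kronecker's theorem it contains all diagonal unitaries. It therefore contains $P_Q$ and
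$$\lim_{m\to\infty}(P_Qe^{is\Pi_k/m}P_Q)^m=Je^{is\phi_k\otimes\phi_k}J^*,$$
where $\Pi_k$ is the $k$th coordinate projection. For $\phi_k=2^{-j}(f_0-f_j)$ and $s=\pi/\|\phi_k\|^2$, this operator interchanges $Jf_0$ and $Jf_j$. Moreover, $(I-S)Jf_j\to0$ because $I-S$ is compact.

We can thus move approximately from $Jf_0$ to $Jf_j$ with $j$ large, apply $SP_Q$ and $(I+S)/2$ once each, and move back. For every $m\ge0$ this gives a finite string of steps that displaces $Jf_0$ by at most $2^{-m-2}$. Concatenate these strings and start at $x_0=Jf_0$. Then (i) and (3.6) hold, but $\|x_n-Jf_0\|\le\frac12$ infinitely often. Hence $x_n\not\rightharpoonup0$.

## 4 Rate of convergence of the extragradient-like algorithm

We measure accuracy by the residual
$$R(x)=\max\{\|x-Sx\|,\operatorname{dist}(Ax,Q)\}.$$
It is $2$-Lipschitz, dominates $\operatorname{dist}(x,C)$, and vanishes exactly on $\Omega$. Put $D=\operatorname{dist}(x_0,\Omega)$. Apart from finitely many terms, (1.2) says that, for some $\varepsilon>0$ and $\delta\in[0,3]$ and all indices,
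$$\varepsilon\le\alpha_n\le1-\varepsilon,\quad\varepsilon\le\beta_n\le1,\quad\varepsilon\le\lambda_n\le2-\varepsilon,\quad|\beta_i-\beta_j|+|\lambda_i-\lambda_j|\le\delta.\tag{4.1}$$
In this section $K$ denotes positive constants depending only on $\varepsilon$.

**Proposition 4.1** *Let $U=U_{\beta,\lambda}$ and $U'=U_{\beta',\lambda'}$, where both pairs belong to $[\varepsilon,1]\times[\varepsilon,2-\varepsilon]$ and $|\beta-\beta'|+|\lambda-\lambda'|\le\delta$. For $x,w\in C$,*
$$\|U'x-Uw\|^2\le\|x-w\|^2-K^{-1}\|\rho(x)-\rho(w)\|^2+K\delta^2\min\{\|\rho(x)\|^2,\|\rho(w)\|^2\}.$$

*Proof* By symmetry it suffices to obtain the error term $K\delta^2\|\rho(x)\|^2$. Put $g=\rho(x)$ and $\bar g=\rho(w)$, and define $\nu,\bar\nu$ by
$$d:=x-V_{\lambda'}x=\lambda'A^*g+\nu,\qquad\bar d:=w-V_\lambda w=\lambda A^*\bar g+\bar\nu.$$
Since $x\in C$, both $\|d\|$ and $\|\nu\|$ are at most $2\|g\|$. Proposition 2.1(i) gives $\langle\nu,x-w\rangle\ge\langle\nu,d-\bar d\rangle$ and $\langle\bar\nu,x-w\rangle\le\langle\bar\nu,d-\bar d\rangle$. Together with (2.1), this yields
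$$\langle\beta'd-\beta\bar d,x-w\rangle\ge\langle\beta'\lambda'g-\beta\lambda\bar g,g-\bar g\rangle+\langle\beta'\nu-\beta\bar\nu,d-\bar d\rangle.$$
Let $\sigma=g-\bar g$, $\tau=\nu-\bar\nu$ and $v=\lambda A^*\sigma+\tau$. The vectors
$$\beta'\lambda'g-\beta\lambda\bar g,\qquad\beta'\nu-\beta\bar\nu,\qquad d-\bar d,\qquad\beta'd-\beta\bar d$$
are within $K\delta\|g\|$ of $\beta\lambda\sigma$, $\beta\tau$, $v$ and $\beta v$, respectively. Hence
$$\begin{aligned}\|W_{\beta',\lambda'}x-W_{\beta,\lambda}w\|^2\le{}&\|x-w\|^2-\beta\big(2\lambda\|\sigma\|^2+2\langle\tau,v\rangle-\beta\|v\|^2\big)\\&+K\delta\|g\|\big(\|\sigma\|+\|\tau\|+\delta\|g\|\big).\end{aligned}$$
The first parenthesis is at least
$$2\lambda\|\sigma\|^2+\|\tau\|^2-\|v-\tau\|^2\ge\lambda(2-\lambda)\|\sigma\|^2+\|\tau\|^2.$$
Young's inequality now gives the desired estimate with $W$ in place of $U$. Apply that estimate once more, with both relaxation parameters equal to $1$, to the points $W_{\beta',\lambda'}x$ and $W_{\beta,\lambda}w$ of $C$. Since $\|\rho(W_{\beta',\lambda'}x)\|\le4\|g\|$, the result follows. □

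**Theorem 4.1** *Assume (4.1). There is $K_0=K_0(\varepsilon)$ such that the following hold for every problem and every $x_0\in\mathcal H_1$.*

(a) *If $\delta=0$, then $R(x_n)\le K_0Dn^{-1/4}$ for $n\ge1$.*

(b) *If $\delta>0$ and $0<\gamma<\frac12\log_2\big(1+\frac1{K_0\delta^2}\big)$, then $R(x_n)\le MD(\log n)^{-\gamma}$ for $n\ge2$, where $M$ depends only on $\varepsilon,\delta,\gamma$.*

Part (a) follows quickly from the classical residual estimate for Mann's iteration. For (b) we borrow Widman's hole-filling device [19] from elliptic regularity theory.

*Proof* Let $D>0$. Since $R(x_n)\le2D$, only large $n$ matter. We may assume that $x_0\in C$. Indeed, all steps are nonexpansive, so restarting from $P_Cx_m$ at time $m=\lfloor n/2\rfloor$ changes $x_n$ by at most $(1-\varepsilon)^mD$ and does not increase the initial distance to $\Omega$.

Put $p=P_\Omega x_0$, $U=U_{\beta_0,\lambda_0}$ and $E(i,k)=\sum_{j=i}^{k-1}R(x_j)^2$. By (3.7), $E(0,\infty)\le KD^2$.

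STEP 1. *An orbit with constant steps.*

Fix $i<k$. Let $w_i=x_i$ and $w_{j+1}=\alpha_jw_j+(1-\alpha_j)SUw_j$. Put $w=w_k$ and $\eta=\|w-SUw\|$. Parts (ii) and (iii) of Proposition 2.1 give $\|w-p\|\le D$ and $\eta\le KD/\sqrt{k-i}$. By Proposition 3.1,
$$\|\rho(w)\|^2+\|w-Uw\|^2\le K\big(\|w-p\|^2-\|SUw-p\|^2\big)\le KD\eta.\tag{4.2}$$
Since $\eta\le2D$, we get $R(w)^2\le KD\eta$. Taking $i=0$ proves (a).

STEP 2. *For $i<k<l$,*
$$E(k,l)\le K_0\delta^2E(i,k)+K_0D^2\frac{l-k}{\sqrt{k-i}}.\tag{4.3}$$

Proposition 4.1 applied to $(x_j,w_j)$ for $i\le j<k$ gives $\|x_k-w\|^2\le K\delta^2E(i,k)$. For $j\ge k$, apply it to $(x_j,w)$, this time with the error term $K\delta^2\|\rho(w)\|^2$. Using (4.2), we find
$$\|Sz_j-w\|^2\le(\|z_j-Uw\|+\eta)^2\le\|x_j-w\|^2-K^{-1}\|\rho(x_j)\|^2+KD\eta.$$
By Lemma 2.1, $R(x_j)\le\|x_j-Sz_j\|+10\|\rho(x_j)\|$. Proposition 2.1(ii) therefore gives
$$\|x_{j+1}-w\|^2\le\|x_j-w\|^2-K^{-1}R(x_j)^2+KD\eta.$$
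Summation over $k\le j<l$ proves (4.3).

STEP 3. *Iteration over scales.*

Fix $n$ and put $F(\ell)=D^{-2}E(n+1-\ell,n+1)\le K$. For $2\ell\le\ell'\le n$, inequality (4.3) gives
$$F(\ell)\le K_0\delta^2(F(\ell')-F(\ell))+2K_0\ell/\sqrt{\ell'}.$$
Consequently,
$$F(\ell)\le\theta F(\ell')+2K_0\ell/\sqrt{\ell'},\qquad\theta=\frac{K_0\delta^2}{1+K_0\delta^2}.$$
Let $q=\lceil(\log n)^{2\gamma}\rceil$ and $\ell_j=q^{2^{j+1}-2}$, so that $\ell_0=1$ and $\ell_j/\sqrt{\ell_{j+1}}=1/q$. Let $J$ be the largest integer with $q^{2^{J+1}}\le n$. Then
$$\frac{R(x_n)^2}{D^2}=F(1)\le K\theta^J+\frac{2K_0}{(1-\theta)q},\qquad\theta^J\le\Big(\frac{4\log q}{\log n}\Big)^{\log_2(1/\theta)}.$$
Since $2\gamma<\log_2(1/\theta)$, this proves (b). □

For the lower bounds we need two classical results.

**Lemma 4.1** (i) (Rudin–Shapiro, see [18]) *If $M$ is a power of two, there are signs $\sigma_i\in\{-1,1\}$ such that $|\sum_{i=0}^{M-1}\sigma_iw^i|\le\sqrt{2M}$ for $|w|=1$.*

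(ii) (Realization formula, see [1, Chap. 6]) *If $G$ is a polynomial with $|G|\le1$ on the unit disc, there are a complex Hilbert space $E$ and an operator $B=(B_{ij})_{i,j=1}^2$ on $E\oplus\mathbb C$ with $\|B\|\le1$ such that $G(w)=B_{22}+wB_{21}(I-wB_{11})^{-1}B_{12}$ for $|w|<1$.*

Call a problem *linear* if $C=\mathcal H_1=\mathcal H_2$, $A=I$, $Q$ is a subspace and $S$ is linear. In the next theorem the problem and the starting point depend on $n$, and $D>0$.

**Theorem 4.2** (a) *For any parameters and any $n\ge1$, there are a linear problem and a starting point with $R(x_n)\ge\frac{\sqrt3}4Dn^{-1/4}$.*

(b) *Let $0<\delta\le\frac12$, $\alpha_n=\frac12$ and $\beta_n=1$. There is one sequence $\{\lambda_n\}$ with $|\lambda_n-\frac12|\le\delta/2$ such that, for infinitely many $n$, some linear problem and starting point satisfy*
$$R(x_n)\ge2^{-7}D(\log_2n)^{-\log_2(16/\delta)}.$$

Thus (1.2) guarantees no uniform polynomial rate. For fixed $\varepsilon\le\frac14$, the supremum of the exponents $\gamma$ for which the estimate in Theorem 4.1(b) holds is $\log_2(1/\delta)+O(1)$ as $\delta\to0$.

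*Proof* (a) In $\mathbb R^{n+1}$ let $S(v_0,\dots,v_n)=(v_1,\dots,v_n,0)$ and $Q=\{v:v_0=0\}$. Then $\Omega=\{0\}$ and $SU_{\beta,\lambda}=S$. The zeroth coordinate of $x_n$ is $\mathbb E[(x_0)_X]$, where $X$ is a sum of independent Bernoulli variables with means $1-\alpha_j$, $j<n$. Let $x_0$ be the normalized indicator of $\{k:|k-\mathbb EX|\le\sqrt n\}$. This set has at most $3\sqrt n$ elements. By Chebyshev's inequality it contains $X$ with probability at least $\frac34$. Hence $R(x_n)\ge\frac34(3\sqrt n)^{-1/2}$.

(b) The construction iterates the pulse compression principle of radar [13]. The step sizes put a sign pattern on a long signal, and a filter built into $S$ turns it into a much shorter signal.

STEP 1. *The step sizes.*

Put $N_k=2^{2^k+k+9}$ for $k\ge0$ and $M_k=N_k/(2N_{k-1})=2^{2^{k-1}}$ for $k\ge1$. Let $\sigma_{k,i}$, $0\le i<M_k$, be signs from Lemma 4.1(i). For each $J\ge2$ define
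$$\tau_J=N_J/2,\qquad\tau_{k-1}=\tau_k+4N_k+N_{k-1}/2,\qquad I_k=[\tau_k,\tau_k+N_k).$$
The intervals $I_J,\dots,I_0$ are disjoint and lie in $[N_J/2,6N_J]$. These ranges are disjoint for different $J$.

For $1\le k\le J$, divide $I_k$ into $M_k$ consecutive blocks of length $2N_{k-1}$, and put $s_j=\sigma_{k,i}$ on block $i$. Having done this for all $J$, put $s_j=0$ at the remaining integers. Define $\lambda_j=1-\frac12\sqrt{1+\delta s_j}$. Then $|\lambda_j-\frac12|\le\delta/2$.

STEP 2. *The problem.*

Fix $J$. For $1\le k\le J$ define $G_k$ by
$$wG_k(w)=\frac1{\sqrt{2M_k}}\sum_{i=0}^{M_k-1}\sigma_{k,i}w^{d_{k,i}},\qquad d_{k,i}=2N_k-iN_{k-1}\in[\tfrac32N_k,2N_k].$$
Then $|G_k|\le1$ on the disc. Let $E_k,B_k$ be given by Lemma 4.1(ii).

Put $L=3N_J/2$. Let $\mathcal H_1$ be the Hilbert direct sum with coordinates $v_1,\dots,v_L\in\mathbb C$, $a_k,b_k\in\mathbb C$ $(0\le k\le J)$ and $\xi_k\in E_k$ $(1\le k\le J)$. Let $Q=\{a_0=\dots=a_J=0\}$. Denoting the coordinates of $Sx$ by primes, and setting $v_{L+1}=0$, define
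$$v_i'=v_{i+1},\qquad a_J'=b_J'=\frac{v_1}{\sqrt2},\qquad(\xi_k',o_k)=B_k\Big(\xi_k,\frac{a_k-b_k/4}{\sqrt2}\Big),\qquad a_{k-1}'=b_{k-1}'=\frac{o_k}{\sqrt2}.$$
Then $S$ is linear and $\|S\|\le1$. Start with $v_i=\sqrt2$ for $1\le i\le L$, $a_J=b_J=1$, and all other coordinates zero. Thus $0<D\le\|x_0\|\le2\sqrt{N_J}$.

Write $a_k(j),b_k(j)$ for the coordinates of $x_j$. We have $a_k(j)=b_k(j)$ and $0\le a_J(j)\le1$ for all $j$, and $a_J(j)=1$ for $j\le L$. The operator $U_{1,\lambda_j}$ multiplies each $a_k$ by $(1+\delta s_j)/4$ and fixes the other coordinates. So the scalar input of $B_k$ at time $j$ is $\delta s_ja_k(j)/(4\sqrt2)$.

A recursion $Y_{j+1}=(Y_j+Z_j)/2$ with $Y_0=0$ multiplies the generating function of $Z$ by $h(\zeta)=\zeta/(2-\zeta)$. Hence the generating function of $a_{k-1}$ is $(\delta/8)hG_k(h)$ times that of $sa_k$. Now $h^d$ is the probability generating function of a sum $X_d$ of $d$ independent geometric variables. It satisfies $X_d\ge d$ and has mean and variance $2d$. With all sequences zero at negative times, we obtain
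$$a_{k-1}(j)=\frac{\delta}{8\sqrt{2M_k}}\sum_{i=0}^{M_k-1}\sigma_{k,i}\,\mathbb E\big[(sa_k)(j-X_{d_{k,i}})\big].\tag{4.4}$$

STEP 3. *The size of the signal.*

For $k<J$, the sequence $sa_k$ vanishes before time $\tau_k$. Indeed, by (4.4), $a_{J-1}$ vanishes before $3N_J/2=\tau_J+N_J$, and $s$ vanishes from then until $\tau_{J-1}$. Inductively, if $sa_k$ vanishes before $\tau_k$, then $a_{k-1}$ vanishes before $\tau_k+N_k$, and $s$ vanishes from then until $\tau_{k-1}$.

Put $H_k=(\delta/16)^{J-k}\sqrt{N_J/N_k}$ and $e_k=3\sum_{m=k+1}^J2^{-m-3}<\frac12$. We claim that
$$|a_k(j)/H_k-1|\le e_k,\qquad j\in I_k.\tag{4.5}$$
This is clear for $k=J$. Assume it for some $k\ge1$. Then $|(sa_k)(j)|\le\frac32H_k$ for all $j<\tau_{k-1}$. For $k<J$ this follows from the preceding paragraph, and for $k=J$ from $|a_J|\le1$.

Let $j\in I_{k-1}$. The time $j-X_{d_{k,i}}$ is always less than $\tau_{k-1}$. It belongs to block $i$ of $I_k$ whenever $|X_{d_{k,i}}-2d_{k,i}|\le N_{k-1}/2$. By Chebyshev's inequality, this fails with probability at most
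$$16N_k/N_{k-1}^2=2^{-k-3}.$$
Each summand in (4.4) is therefore within $(e_k+3\cdot2^{-k-3})H_k=e_{k-1}H_k$ of $H_k$. Since $\delta M_kH_k/(8\sqrt{2M_k})=H_{k-1}$, claim (4.5) follows for $k-1$.

Finally, take $n=\tau_0$. Then $\log_2n\ge2^J$, and
$$R(x_n)\ge|a_0(n)|\ge\tfrac12H_0\ge2^{-7}(\delta/16)^JD\ge2^{-7}D(\log_2n)^{-\log_2(16/\delta)}.$$
Since $J\ge2$ was arbitrary, the proof is complete. □

## 5 Mann type relaxed CQ algorithm

Suppose that $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c$ and $q$ are real-valued convex functions that are bounded on bounded sets. They are then subdifferentiable everywhere and Lipschitz on bounded sets. In this section $S:\mathcal H_1\to\mathcal H_1$ is any nonexpansive mapping with $\Omega\ne\emptyset$.

Following Yang [21], choose $\xi_n\in\partial c(x_n)$ and $\eta_n\in\partial q(Ax_n)$, and put
$$C_n=\{x:c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},\qquad Q_n=\{y:q(Ax_n)+\langle\eta_n,y-Ax_n\rangle\le0\}.$$
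The Mann type relaxed CQ algorithm of [8] is (1.1) with $C_n,Q_n$ in place of $C,Q$ in the $n$th step.

**Theorem 5.1** *Let $\alpha_n,\beta_n\in[0,1]$ and $\lambda_n\ge0$ satisfy $\liminf\alpha_n>0$ and $\limsup(\lambda_n-\Lambda(\beta_n))<0$. The relaxed algorithm generates a sequence $\{x_n\}$ converging weakly to a point of $\Omega$, for all such problems and starting points, if and only if $\sum(1-\alpha_n)\lambda_n=\infty$. In that case the weak limit is the strong limit of $\{P_\Omega x_n\}$.*

*Proof* For necessity, use the example with $A=\operatorname{diag}(1,a)$ from Theorem 3.1, taking $c\equiv-1$ and $q=\|\cdot\|$. Its iterates are unchanged.

For sufficiency, keep the notation $t_n,b_n,r_n$, and let $z_n\in C_n$ be the point to which $S$ is applied. Put
$$\tilde\rho_n=\operatorname{dist}(Ax_n,Q_n)+\operatorname{dist}(x_n,C_n).$$
Since $C\subset C_n$ and $Q\subset Q_n$, Proposition 3.1 applies to $C_n,Q_n$ and every $p\in\Omega$ for large $n$. As in (3.7), $\|x_n-p\|$ is eventually nonincreasing, and
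$$\sum t_n\big(r_n^2+\|x_n-z_n\|^2\big)+\sum b_n\tilde\rho_n^2<\infty.$$
The subgradients are bounded, so for some $M$ we have $c(x_n)\le M\|x_n-z_n\|$ and $q(Ax_n)\le M\tilde\rho_n$.

The numbers $\phi_n=r_n+\max\{c(x_n),0\}$ thus satisfy $\sum t_n\phi_n^2<\infty$. After enlarging $M$, they also satisfy $|\phi_{n+1}-\phi_n|\le Mt_n$. Since $\sum t_n=\infty$, we have $\liminf\phi_n=0$. For $\eta>0$, each passage from above $2\eta$ to below $\eta$ contributes at least $\eta^3/M$ to $\sum t_n\phi_n^2$. Hence $\phi_n\to0$, and every weak cluster point $w$ belongs to $\operatorname{Fix}(S)\cap C$.

Such a point lies in every $C_n$. By the nonexpansiveness of $P_{C_n}$ and Lemma 2.1,
$$\|z_n-w\|\le\|x_n-w\|+\lambda_n\big(\operatorname{dist}(Ax_n,Q_n)+\operatorname{dist}(Ay_n,Q_n)\big)\le\|x_n-w\|+5\lambda_n\tilde\rho_n$$
for large $n$. Therefore $\|x_{n+1}-w\|\le\|x_n-w\|+5b_n\tilde\rho_n$.

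Now repeat Step 4 of Theorem 3.1 with $\tilde\rho_n$ in place of $\rho_n$. The second cluster point $p$ obtained there lies in $\operatorname{Fix}(S)\cap C$, and $q(Ap)\le0$ by weak lower semicontinuity. Thus $p\in\Omega$, and the same computation gives $w=p$. Proposition 2.1(v) completes the proof. □
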